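\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathcal P}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathcal W}
\newcommand{\1}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cx}{\preceq_{\mathrm{cx}}}
\newcommand{\ex}{\preceq_{\mathrm{e}}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\supp}{\operatorname{supp}}

\title[Constrained martingale transport between arbitrary laws]
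{One-sided constrained martingale transport between arbitrary laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study martingale couplings of two arbitrary laws on the line under the
constraint $Y\geq B(X)$, where $B$ is any Borel function. Such a coupling
exists exactly when the laws are in convex order and satisfy an explicit
family of put inequalities. For continuous costs, a coupling is optimal if
and only if it is finitely minimal, and the problem is stable in its data
when the laws of $B(X)$ and $Y$ have no common atom. For strict martingale
Spence--Mirrlees costs we prove a Brenier theorem. The optimizer is unique
if the target law is atomless, and it is concentrated on the boundary and
two further graphs if the source law is atomless. For $B(x)=x-k$ and one
pair of uniform laws, Bayraktar and Zhang found a coupling that minimizes
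all costs $h(Y-X)$ with $h'$ convex. We show that the pairs of laws with
such a common optimizer are nowhere dense, and that optimality cannot be
tested on any fixed number of sources.
\end{abstract}

\maketitle

\section{Introduction}

This paper studies the problem
\[
 \inf\E[c(X,Y)],\qquad X\sim\mu,\quad Y\sim\nu,\quad
 \E[Y\mid X]=X,\quad Y\geq B(X),
\]
for arbitrary laws $\mu,\nu$ on $\R$ and an arbitrary Borel function $B$,
which we call the \emph{floor}. We extend four basic theorems of martingale
transport to this setting: Strassen's criterion, the monotonicity
principle, the martingale Brenier theorem, and stability.

Bayraktar and Zhang \cite{BZ} solved the case $\mu=\Unif[-1,1]$,
$\nu=\Unif[-2,2]$, $B(x)=x-k$. There a single coupling on two graphs
minimizes every cost $h(y-x)$ with $h'$ convex. They also found that, under
the constraint, comparisons between two sources no longer characterize
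optimality. Their proof depends on explicit formulas, and they leave
optimality for other marginals open \cite[Remark~6.1]{BZ}.

Theorem~\ref{thm:main} treats general marginals and floors. A feasible
coupling exists if and only if $\mu\cx\nu$ and
\[
 \E[(y-X)_+;\,B(X)\geq s]\leq\E[(y-Y)_+;\,Y\geq s],\qquad s,y\in\R.
\]
A feasible coupling is optimal if and only if it is concentrated on a set
no finite part of which can be improved. For strict martingale
Spence--Mirrlees costs and atomless marginals, exactly one coupling has
this property. It is concentrated on the graph of $B$ and two other
graphs.

The difference between the two sides of the put inequality controls both
stability and optimality. When floors are measured on the quantile scale
of $\nu$, this difference is lower semicontinuous in all the data. Its
zero set is an obstacle that no feasible coupling crosses
(Lemma~\ref{lem:obstacle}). We move a given coupling slightly away from the
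obstacle, transfer it to perturbed marginals, and complete it by the
feasibility criterion (Proposition~\ref{prop:approx}). This proves
stability. Applied to empirical marginals, it also proves that finite
minimality implies optimality.

Uniqueness needs a different argument. On two graphs the martingale
condition determines the weights, but on three graphs it does not. We show
that, with countably many exceptions, a target is a middle point for at
most one source. The difference of two optimizers therefore has no
cancellation at middle points. A comparison of total variations and
Jensen's inequality then force it to vanish (Theorem~\ref{thm:unique}).
The proof also allows a nondecreasing upper bound on $Y$, and so covers
$|Y-X|\leq k$.

Theorem~\ref{thm:negative} shows what is lost under the constraint
$Y\geq X-k$. For every $n$, a coupling can pass all comparisons among $n$
sources without being optimal. On an open dense set of feasible marginals,
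no coupling minimizes all costs $h(y-x)$ with $h'$ convex. Thus the common
optimizer of \cite{BZ} has no counterpart for general marginals.

In robust pricing, the floor expresses a belief about how far an asset can
fall between two maturities. Our criterion compares the market prices of
two truncated puts. If it fails, the inequality
\[
 (y-Y)_+\1_{\{Y\geq s\}}\geq(y-X)_+\1_{\{B(X)\geq s\}}
 -\1_{\{B(X)\geq s,\,X<y\}}(Y-X),
\]
which holds whenever $Y\geq B(X)$, gives an explicit arbitrage under that
belief.

Without a constraint, feasibility is Strassen's theorem \cite{Strassen}.
Beiglb\"ock and Juillet \cite{BJ} introduced shadows, finite minimality for
martingale transport, and the left-curtain coupling. That coupling is the
optimizer for Spence--Mirrlees costs \cite{BJ,HT}. Sufficiency of finite
minimality is proved by duality in \cite{BJ,Griessler}; see also
\cite{BNT}. Stability is due to Backhoff-Veraguas and Pammer \cite{BP} and
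to Wiesel \cite{Wiesel}. Recent stability results concern supermartingales
\cite{DGN} and higher dimensions \cite{MW}. The scheme of shrinking,
perturbing and completing a coupling comes from Beiglb\"ock, Jourdain,
Margheriti and Pammer \cite{BJMP}, as does the idea of deducing the
monotonicity principle from it. These results do not cover a floor, which
amounts to an infinite cost. With infinite costs, cyclical monotonicity can
fail to imply optimality even in classical transport \cite{AP}.

Under domain constraints, Bayraktar, Zhang and Zhou \cite{BZZ} characterize
feasibility by testing all continuous functions. They also prove duality, a
necessary two-source condition, and a uniqueness result for source laws
with two atoms. Necessity of finite minimality follows from a general
theorem of Beiglb\"ock and Griessler \cite{BG}. The new results here are the
explicit feasibility criterion, sufficiency, uniqueness, the graph
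structure, stability, and Theorem~\ref{thm:negative}.

Section~\ref{sec:problem} contains the statements and the feasibility
proof. Section~\ref{sec:construction} constructs the approximating
couplings, and Section~\ref{sec:optimality} treats optimality.
Section~\ref{sec:examples} gives examples on the sharpness of the results,
which Section~\ref{sec:conclusion} summarizes.

\section{The problem and main results}\label{sec:problem}

Fix $p\geq1$. Let $\Pp_p$ be the set of laws on $\R$ with finite $p$th
moment, with the Wasserstein distance $\W_p$. Convex order is denoted by
$\cx$. A \emph{floor} is a Borel map $B:\R\to[-\infty,\infty)$. Put
\[
 \Gamma_B:=\{(x,y)\in\R^2:y\geq B(x)\}.
\]
For $\mu,\nu\in\Pp_p$, let $\M_B(\mu,\nu)$ be the set of couplings
$\pi(\dd x,\dd y)=\mu(\dd x)\pi_x(\dd y)$ of $\mu$ and $\nu$ such that
$\pi(\Gamma_B)=1$ and $\pi_x$ has mean $x$ for $\mu$-almost every $x$. A
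\emph{cost} is a continuous function $c:\R^2\to\R$ with $|c|$ bounded by a
multiple of $1+|x|^p+|y|^p$. Define
\begin{equation}\label{eq:primal}
 V_B(\mu,\nu;c):=\inf_{\pi\in\M_B(\mu,\nu)}\int c\dd\pi .
\end{equation}
For $B(x)=x-k$ with $k>0$ we write $\M_k$ and $V_k$.

We call $c$ a \emph{strict Spence--Mirrlees cost} if
$c(x,\cdot)-c(x',\cdot)$ is strictly convex whenever $x<x'$. This holds for
$c(x,y)=h(y-x)$ when $h'$ is strictly convex.

Two finitely supported nonnegative measures $\alpha,\alpha'$ on $\R^2$ are
\emph{competitors} if they have the same marginals and
$\sum_yy\,\alpha(\{(x,y)\})=\sum_yy\,\alpha'(\{(x,y)\})$ for every $x$. A
set $S\subset\Gamma_B$ is \emph{finitely minimal} if
$\int c\dd\alpha\leq\int c\dd\alpha'$ for all competitors with $\alpha$
concentrated on $S$ and $\alpha'$ concentrated on $\Gamma_B$. A coupling is
finitely minimal if it is concentrated on a finitely minimal Borel set.

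\begin{theorem}[Martingale transport above a floor]\label{thm:main}
Let $\mu,\nu\in\Pp_p$, let $B$ be a floor, and let $c$ be a cost. Then
$\M_B(\mu,\nu)\neq\varnothing$ if and only if $\mu\cx\nu$ and
\begin{equation}\label{eq:puts}
 \int_{\{B\geq s\}}(y-x)_+\,\mu(\dd x)
 \leq\int_{[s,\infty)}(y-z)_+\,\nu(\dd z)
 \qquad\text{for all }s,y\in\R.
\end{equation}
In that case \eqref{eq:primal} is attained, and the following hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item\label{it:mono}
A coupling in $\M_B(\mu,\nu)$ is optimal if and only if it is finitely
minimal.
\item\label{it:unique}
Let $c$ be a strict Spence--Mirrlees cost. The optimizer is unique if $\nu$
is atomless. It is also unique if $B(x)=x-k$ and $\mu$ is atomless with
support bounded below.
\item\label{it:graphs}
If $c$ is a strict Spence--Mirrlees cost and $\mu$ is atomless, every
optimizer is concentrated on the graphs of $B$ and of two Borel maps
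$D,U$.
\item\label{it:stable}
Suppose $\nu(\{B(x)\})=0$ for $\mu$-almost every $x$. Let $\mu_n\to\mu$ and
$\nu_n\to\nu$ in $\W_p$, and let $B_n$ be floors with
$\M_{B_n}(\mu_n,\nu_n)\neq\varnothing$. Assume that, for $\mu$-almost every
$x$, $B_n(x_n)\to B(x)$ whenever $x_n\to x$. Then
$V_{B_n}(\mu_n,\nu_n;c)\to V_B(\mu,\nu;c)$. Any sequence of optimizers is
relatively compact in $\W_p$, and its limit points are optimal for
\eqref{eq:primal}.
\end{enumerate}
\end{theorem}

In particular, for nonnegative prices, the constraint $Y\geq X-k$, and a
strict Spence--Mirrlees cost, the optimizer is unique as soon as either
marginal is atomless. It is then the limit of the optimizers of any
feasible discretizations whose marginals converge in $\W_p$.

Let $\mathcal H$ be the class of functions $h(z)=z^3+g(z)$ with
$g\in C_c^\infty(\R)$ and $|g'''|\leq1$. Each has a strictly convex
derivative.

\begin{theorem}[Long comparisons and dependence on the cost]
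\label{thm:negative}
Let $k>0$ and $p\geq3$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item\label{it:long}
Let $c(x,y)=(y-x)^3$. For every $n$ there are finitely supported $\mu,\nu$
and a non-optimal $P\in\M_k(\mu,\nu)$ such that $\supp P\cap(I\times\R)$ is
finitely minimal for every set $I$ of at most $n$ points.
\item\label{it:generic}
The pairs $(\mu,\nu)$ for which one coupling in $\M_k(\mu,\nu)$ minimizes
$\E[h(Y-X)]$ for all $h\in\mathcal H$ form a nowhere dense subset of
\[
 \mathcal A_k:=\{(\mu,\nu)\in\Pp_p\times\Pp_p:
                  \M_k(\mu,\nu)\neq\varnothing\}.
\]
\end{enumerate}
\end{theorem}

\subsection{Feasibility}

We will use the following closure property several times.
\begin{enumerate}[label=\textup{(C)},leftmargin=2.4em]
\item Suppose that $Y_n\geq L_n$, that $\E[Y_n\mid L_n,X_n]=X_n$, and that
$(Y_n)$ is uniformly integrable. Then the laws of $(L_n,X_n,Y_n)$ on
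$[-\infty,\infty]\times\R^2$ are tight, and every weak limit satisfies the
same two relations.
\end{enumerate}
Indeed, $(X_n)$ is also uniformly integrable, the set $\{y\geq l\}$ is
closed, and $\E[f(L_n,X_n)(Y_n-X_n)]=0$ passes to the limit for bounded
continuous $f$.

We also need three facts from
\cite[Proposition~4.4, Lemma~4.6, Theorem~4.8]{BJ}. For finite measures
with finite first moments, write $\eta\ex\nu$ if
$\int f\dd\eta\leq\int f\dd\nu$ for all nonnegative convex $f$. First, if
$\eta\ex\nu$, there is a measure $\theta\leq\nu$ with $\eta\cx\theta$.
Second, among such $\theta$ there is a least one in convex order, the
\emph{shadow} $\mathcal S^\nu(\eta)$. Third, if $\eta_1+\eta_2\ex\nu$, then
$\eta_2\ex\nu-\mathcal S^\nu(\eta_1)$ and
\begin{equation}\label{eq:assoc}
 \mathcal S^\nu(\eta_1+\eta_2)
 =\mathcal S^\nu(\eta_1)+\mathcal S^{\nu-\mathcal S^\nu(\eta_1)}(\eta_2).
\end{equation}

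The next lemma allows a floor that is not a function of the starting
point. This generality is used in Section~\ref{sec:construction}.

\begin{lemma}[Feasibility with a random floor]\label{lem:feasible}
Let $X$ be integrable, let $L$ take values in $[-\infty,\infty)$, and let
$\nu\in\Pp_1$ have mean $\E X$. Let $q$ be the quantile function of $\nu$,
put $F(s):=\nu((-\infty,s))$ and $R:=F(L)$, and define the \emph{slack}
\begin{equation}\label{eq:slack}
 \Psi(r,y):=\int_r^1(y-q(v))_+\dd v-\E[(y-X)_+;\,R\geq r],
 \qquad(r,y)\in[0,1]\times\R.
\end{equation}
The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.4em]
\item On an extension of the probability space there is $Y\sim\nu$ with
$Y\geq L$ and $\E[Y\mid L,X]=X$.
\item $\Psi\geq0$.
\item $\E[(y-X)_+;\,L\geq s]\leq\int_{\{z\geq s\}}(y-z)_+\,\nu(\dd z)$ for
all $s\in[-\infty,\infty)$ and $y\in\R$.
\end{enumerate}
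Moreover, every $Y$ as in \textup{(a)} satisfies
\begin{equation}\label{eq:budget}
 0\leq\E[(y-Y)_+-(y-X)_+;\,R\geq r]\leq\Psi(r,y).
\end{equation}
\end{lemma}

\begin{proof}
Assume (a). Let $\xi\sim\Unif[0,1]$ be independent of $(L,X,Y)$ and put
$W=F(Y)+\xi\,\nu(\{Y\})$. Then $W$ is uniform, $Y=q(W)$ almost surely, and
$W\geq F(L)=R$. Hence
\[
 \E[(y-Y)_+;\,R\geq r]\leq\E[(y-q(W))_+;\,W\geq r],
\]
which is the upper bound in \eqref{eq:budget}. The lower bound is Jensen's
inequality. This proves (b).

To obtain (c) from (b), take $r=F(s)$. Then
$\{L\geq s\}\subset\{R\geq r\}$, and $q$ maps Lebesgue measure on $(r,1)$
to the restriction of $\nu$ to $\{z\geq s\}$.

Assume (c), and let $\mu$ be the law of $X$. The case $s=-\infty$ and the
equality of the means give $\mu\cx\nu$. Let
$\mu_s=\mathbb P(X\in\cdot\,,L\geq s)$ and $\nu_s=\nu|_{\{z\geq s\}}$. We
claim that
\begin{equation}\label{eq:extended}
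 \mu_s\ex\nu_s .
\end{equation}
We may assume $s\in\R$. Taking $y=s$ in (c) shows that $\mu_s$ is
concentrated on $[s,\infty)$. The inequality
$\int f\dd\mu_s\leq\int f\dd\nu_s$ holds for $f=(y-\cdot)_+$ by (c). It
holds for $f=1$, as we see on dividing by $y$ and letting $y\to\infty$. For
$f=(\cdot-y)_+$ with $y\geq s$, it follows from
\[
 \int f\dd\mu_s\leq\int f\dd\mu\leq\int f\dd\nu=\int f\dd\nu_s .
\]
On $[s,\infty)$, every nonnegative convex function on $\R$ is an increasing
limit of nonnegative combinations of these functions. This proves
\eqref{eq:extended}.

Suppose first that $L$ takes finitely many values $s_1>\dots>s_m$. Put
$\theta_j=\mathcal S^\nu(\mu_{s_j})$ and $\theta_0=0$. By
\eqref{eq:extended}, there is $\theta\leq\nu_{s_j}$ with
$\mu_{s_j}\cx\theta$. Then $\theta_j\cx\theta$, so $\theta_j$ is
concentrated on $\{z\geq s_j\}$. By \eqref{eq:assoc}, the measure
$\theta_j-\theta_{j-1}$ is nonnegative and dominates
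$\mathbb P(X\in\cdot\,,L=s_j)$ in convex order. On $\{L=s_j\}$, draw $Y$
from a martingale kernel between these two measures, which exists by
Strassen's theorem. Since $\theta_m=\nu$, this gives (a).

In general, choose $L_n\leq L$ with finitely many values and $L_n\to L$.
Condition (c) holds for each $(L_n,X)$, and (C) gives (a) in the limit.
\end{proof}

With $L=B(X)$, Lemma~\ref{lem:feasible} proves the first assertion of
Theorem~\ref{thm:main}. Property (C) with $L_n=B(X_n)$ shows that
$\M_B(\mu,\nu)$ is weakly compact, because the law of $(B(X_n),X_n)$ does
not depend on $n$. The marginals are fixed, so the set is compact in $\W_p$
and \eqref{eq:primal} is attained.

\begin{remark}[The feasibility threshold]
The right-curtain coupling sends each $\mu|_{[t,\infty)}$ to its shadow in
$\nu$. If $\M_k(\mu,\nu)\neq\varnothing$, the proof above shows that this
shadow is concentrated on $[t-k,\infty)$. The right-curtain coupling then
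belongs to $\M_k(\mu,\nu)$. Hence $k$ is feasible exactly when it is at
least the essential supremum of $X-Y$ under that coupling. For the
marginals of \cite{BZ}, this is their threshold $k\geq1$.
\end{remark}

\section{Construction of approximating couplings}\label{sec:construction}

Let $\mu_n\to\mu$ and $\nu_n\to\nu$ in $\W_p$, and let $B_n,B$ be floors.
Define their \emph{ranks} by
\[
 R_n(x):=\nu_n((-\infty,B_n(x))),\qquad R(x):=\nu((-\infty,B(x))).
\]

\begin{proposition}[Approximation of a feasible coupling]\label{prop:approx}
Suppose that $\M_{B_n}(\mu_n,\nu_n)\neq\varnothing$ for all $n$, and that
the law of $(R_n(x),x)$ under $\mu_n$ converges weakly to the law of
$(R(x),x)$ under $\mu$. Then every $\pi\in\M_B(\mu,\nu)$ is the
$\W_p$-limit of couplings $\pi_n\in\M_{B_n}(\mu_n,\nu_n)$.
\end{proposition}

We assume these hypotheses and fix $\pi$ until the proposition is proved.
By Skorokhod's representation theorem, there are $X_n\sim\mu_n$ and
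$X\sim\mu$ with
\[
 (R_n(X_n),X_n)\longrightarrow(R(X),X)\qquad\text{almost surely}.
\]
Then $X_n\to X$ in $L^1$. Let $\mathcal F_0=\sigma(X,X_1,X_2,\dots)$, and
let $Y$ have conditional law $\pi_X$ given $\mathcal F_0$. Write $\Psi_n$
and $\Psi$ for the slacks of $(B_n(X_n),X_n,\nu_n)$ and $(B(X),X,\nu)$.
They are nonnegative by Lemma~\ref{lem:feasible}.

\subsection{The obstacle}

\begin{lemma}[Semicontinuity of the slack]\label{lem:lsc}
If $(r_n,y_n)\to(r,y)$, possibly along a subsequence, then
$\liminf_n\Psi_n(r_n,y_n)\geq\Psi(r,y)$. The function $\Psi$ is lower
semicontinuous.
\end{lemma}

\begin{proof}
The quantile functions converge in $L^1(0,1)$, so the first term of
\eqref{eq:slack} converges. In the second term,
$(y_n-X_n)_+\to(y-X)_+$ in $L^1$ and
$\limsup_n\1_{\{R_n(X_n)\geq r_n\}}\leq\1_{\{R(X)\geq r\}}$. Fatou's lemma
gives the first assertion. The second is the case of constant data.
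\end{proof}

The set $\{\Psi=0\}$ is therefore closed. It contains $\{1\}\times\R$,
since $\Psi(1,\cdot)\leq0$ by \eqref{eq:slack}. Thus
\[
 \rho(y):=\min\{r\in[0,1]:\Psi(r,y)=0\}
\]
is well defined and lower semicontinuous. The set
\[
 O:=\{(r,y)\in[0,1]\times\R:r<\rho(y)\}
\]
is open in $[0,1]\times\R$, and $\Psi>0$ on $O$. Put
\[
 \lambda_x(y):=\int(y-z)_+\,\pi_x(\dd z)-(y-x)_+,\qquad
 J_x:=\{y:\lambda_x(y)>0\}.
\]
The open interval $J_x$ is the interior of the convex hull of
$\supp\pi_x$. It contains $x$ unless $\pi_x=\delta_x$. Inequality
\eqref{eq:budget} reads
\begin{equation}\label{eq:budget2}
 \E[\lambda_X(y);\,R(X)\geq r]\leq\Psi(r,y).
\end{equation}

\begin{lemma}[Feasible couplings do not cross the obstacle]
\label{lem:obstacle}
For $\mu$-almost every $x$, one has $\{R(x)\}\times J_x\subset O$.
\end{lemma}

\begin{proof}
For each compact interval $I$ with rational endpoints, choose $y_I\in I$
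minimizing $\rho$ on $I$. Apply \eqref{eq:budget2} at $(\rho(y_I),y_I)$.
Outside one $\mu$-null set, and for all $I$, the relation $y_I\in J_x$ then
implies $R(x)<\rho(y_I)$. Given such an $x$ and $y\in J_x$, choose $I$ with
$y\in I\subset J_x$. Then $R(x)<\rho(y_I)\leq\rho(y)$.
\end{proof}

\begin{lemma}[Truncation]\label{lem:truncate}
For every $\varepsilon>0$ there are a compact set $K\subset O$ and a
bounded $\sigma(X,Y)$-measurable variable $Z$ with $\E[Z\mid X]=0$ and
$\E|X+Z-Y|\leq\varepsilon$, such that the following holds. For
$\mu$-almost every $x$, the function
\[
 \tilde\lambda_x(y):=\E[(y-x-Z)_+\mid X=x]-(y-x)_+
\]
satisfies $0\leq\tilde\lambda_x\leq\lambda_x$ and vanishes whenever
$(R(x),y)\notin K$.
\end{lemma}

\begin{proof}
Let $\mathcal G_m$ be finite $\sigma$-fields increasing to $\sigma(Y)$, and
put
\[
 Z_m=\Bigl(1-\frac1m\Bigr)\bigl(\E[Y\mid\sigma(X)\vee\mathcal G_m]-X\bigr).
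\]
Then $\E[Z_m\mid X]=0$ and $X+Z_m\to Y$ in $L^1$. By Jensen's inequality,
the conditional law of $X+Z_m$ given $X=x$ precedes $\pi_x$ in convex
order. Fix $m$ with $\E|X+Z_m-Y|<\varepsilon$.

If $\pi_x=\delta_x$, then $Z_m=0$ given $X=x$. Otherwise the conditional
law of $X+Z_m$ has finitely many atoms, all in $J_x$. They span a compact
interval $H_x\ni x$, and $\{R(x)\}\times H_x\subset O$ by
Lemma~\ref{lem:obstacle}. Choose increasing compact sets $K_j\subset O$
such that each compact subset of $O$ lies in some $K_j$. Let $G_j$ be the
Borel set of $x$ with $\pi_x\neq\delta_x$ and
$\{R(x)\}\times H_x\subset K_j$. Then $Z_m\1_{G_j}(X)\to Z_m$ in $L^1$.
Take $Z=Z_m\1_{G_j}(X)$ and $K=K_j$ with $j$ large.
\end{proof}

\subsection{Transfer and completion}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
\emph{1. Transfer.}
Fix $\varepsilon\in(0,1)$ and take $K,Z$ from Lemma~\ref{lem:truncate}. The
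set $O$ is open and is preserved when $r$ decreases. For small $\delta>0$
it therefore contains the compact set
\[
 K':=\{(r,y)\in[0,1]\times\R:
   r\leq r'+\delta\text{ and }|y-y'|\leq\delta\text{ for some }(r',y')\in K\}.
\]
Let $\xi$ be an independent Bernoulli variable with mean $1-\varepsilon$.
Define
\[
 A_n:=\{|X_n-X|\leq\delta,\ |R_n(X_n)-R(X)|\leq\delta\},\qquad
 X_n':=X_n+\xi\,\1_{A_n}Z .
\]
Then $\E[X_n'\mid\mathcal F_0]=X_n$. The slack of $(B_n(X_n),X_n',\nu_n)$ is
$\Psi_n-\Phi_n$, where
\[
 \Phi_n(r,y)=(1-\varepsilon)\,
 \E\bigl[\tilde\lambda_X(y+X-X_n);\,A_n,\ R_n(X_n)\geq r\bigr].
\]

\medskip\noindent\emph{2. The new slack is nonnegative for large $n$.}
By the definitions of $A_n$ and $K'$, the function $\Phi_n$ vanishes outside
$K'$. Suppose that $\Psi_n(r_n,y_n)<\Phi_n(r_n,y_n)$ for infinitely many
$n$. Then $(r_n,y_n)\in K'$, and we may assume that
$(r_n,y_n)\to(r,y)\in K'$. The functions $\tilde\lambda_x$ are uniformly
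bounded and $1$-Lipschitz. Lemma~\ref{lem:lsc}, Fatou's lemma and
\eqref{eq:budget2} give
\[
 \Psi(r,y)\leq\limsup_n\Phi_n(r_n,y_n)
 \leq(1-\varepsilon)\E[\lambda_X(y);\,R(X)\geq r]
 \leq(1-\varepsilon)\Psi(r,y).
\]
This is impossible, because $\Psi>0$ on $K'$.

\medskip\noindent\emph{3. Completion.}
For large $n$, Lemma~\ref{lem:feasible} now gives $Y_n\sim\nu_n$ with
$Y_n\geq B_n(X_n)$ and $\E[Y_n\mid B_n(X_n),X_n']=X_n'$. Take $Y_n$
conditionally independent of all previous variables given
$(B_n(X_n),X_n')$. Then $\E[Y_n\mid X_n]=X_n$, so the law $\pi_n$ of
$(X_n,Y_n)$ belongs to $\M_{B_n}(\mu_n,\nu_n)$.

\medskip\noindent\emph{4. Convergence.}
For fixed $\varepsilon$ we have $X_n'\to X+\xi Z$ in $L^1$, and
\[
 \E|X+\xi Z-Y|\leq\varepsilon+\varepsilon\,\E|X-Y|.
\]
Let $\varepsilon=\varepsilon_n$ tend to zero so slowly that Step~3 applies
for all large $n$ and $X_n'\to Y$ in $L^1$. By (C), every limit law of
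$(X_n',Y_n)$ is a martingale coupling of $\nu$ with itself. Jensen's
inequality for the strictly convex function $\sqrt{1+y^2}$ shows that such
a coupling is concentrated on the diagonal. Hence $Y_n-X_n'\to0$ and
$(X_n,Y_n)\to(X,Y)$ in probability. The marginals converge in $\W_p$, so
$\pi_n\to\pi$ in $\W_p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{it:stable}]
Choose $X_n\sim\mu_n$ converging almost surely to $X\sim\mu$. Then
$B_n(X_n)\to B(X)$ almost surely. Since $B(X)$ is almost surely not an atom
of $\nu$, also $R_n(X_n)\to R(X)$. Proposition~\ref{prop:approx}, applied
to an optimizer, gives
$\limsup_nV_{B_n}(\mu_n,\nu_n;c)\leq V_B(\mu,\nu;c)$. Any sequence
$\pi_n\in\M_{B_n}(\mu_n,\nu_n)$ is relatively compact in $\W_p$, and its
limit points lie in $\M_B(\mu,\nu)$ by (C). Taking $\pi_n$ optimal proves
the remaining assertions.
\end{proof}

\section{Optimality}\label{sec:optimality}

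\subsection{Finite minimality}\label{sec:finite}

For necessity we use \cite[Theorem~2.4]{BG} in the following form. Let
$\mathcal F$ be a countable family of Borel functions on a Polish space,
all bounded in modulus by one finite function. Suppose that $\gamma$
minimizes the integral of a Borel function $c$, with finite value, among
the probability measures that integrate every $f\in\mathcal F$ to zero.
Then $\gamma$ is concentrated on a set $S$ with this property: every
finitely supported measure on $S$ minimizes the integral of $c$ among
finitely supported measures with the same mass and the same
$\mathcal F$-integrals.

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{it:mono}]
\emph{Necessity.}
Let $\mathcal F$ consist of the indicator of $\R^2\setminus\Gamma_B$ and the
functions
\[
 \1_{\{x\leq t\}}-\mu((-\infty,t]),\qquad
 \1_{\{y\leq t\}}-\nu((-\infty,t]),\qquad
 \1_{\{x\leq t\}}(y-x),\qquad t\in\mathbb Q .
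\]
They are bounded by $1+|y-x|$ and define exactly $\M_B(\mu,\nu)$. Apply the
cited theorem and pass to a Borel subset of $S\cap\Gamma_B$ of full
measure. This argument works for any Borel set in place of $\Gamma_B$.

\medskip\noindent\emph{Sufficiency.}
Let $\pi\in\M_B(\mu,\nu)$ be concentrated on a finitely minimal Borel set
$S$. A law $m\neq\delta_x$ with mean $x$ has the classical decomposition
\[
 m=m(\{x\})\delta_x+\iint_{a<x<b}
 \Bigl(\frac{b-x}{b-a}\delta_a+\frac{x-a}{b-a}\delta_b\Bigr)
 \frac{(b-a)\,m(\dd a)\,m(\dd b)}{\int(z-x)_+\,m(\dd z)} .
\]
Applying it to $\pi_x$, we write $\pi$ as the expectation of a random
martingale coupling $\gamma$ with at most two atoms. Almost surely,
$\gamma(S)=1$. Take independent copies $\gamma_1,\gamma_2,\dots$, put
$\pi_n=n^{-1}\sum_{i\leq n}\gamma_i$, and let $\mu_n,\nu_n$ be the marginals
of $\pi_n$.

By the strong law, $\int f\dd\pi_n\to\int f\dd\pi$ almost surely for each
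$f\in L^1(\pi)$. We apply this to countably many functions and fix a
realization with the following properties.
\begin{itemize}[leftmargin=2em]
\item $\pi_n(S)=1$ for all $n$, and $\pi_n\to\pi$ in $\W_p$.
\item The law of $(R(x),x)$ under $\mu_n$ converges weakly to its law under
$\mu$.
\item $\nu_n((-\infty,s))\to\nu((-\infty,s))$ uniformly in $s$.
\end{itemize}
For the last property use $\1_{\{y<s\}}$ and $\1_{\{y\leq s\}}$ with $s$
rational or an atom of $\nu$, as in the Glivenko--Cantelli theorem. With
$B_n=B$, it gives $R_n\to R$ uniformly. Hence
Proposition~\ref{prop:approx} applies.

Given $\pi'\in\M_B(\mu,\nu)$, choose $\pi_n'\in\M_B(\mu_n,\nu_n)$ converging
to $\pi'$ in $\W_p$. The marginals $\mu_n,\nu_n$ have finite support, so
$\pi_n'$ is a competitor of $\pi_n$. Therefore
\[
 \int c\dd\pi=\lim_n\int c\dd\pi_n\leq\lim_n\int c\dd\pi_n'
 =\int c\dd\pi'.\qedhere
\]
\end{proof}

\subsection{Three graphs and uniqueness}

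In this subsection $c$ is a strict Spence--Mirrlees cost. We also allow a
nondecreasing \emph{ceiling} $C:\R\to(-\infty,\infty]$, and replace
$\Gamma_B$ in all definitions by
\[
 \Gamma:=\{(x,y):B(x)\leq y\leq C(x)\}.
\]
For $S\subset\R^2$, put $S_x=\{y:(x,y)\in S\}$. A point $y\in S_x$ is a
\emph{middle point} of $S_x$ if $S_x$ has points on both sides of $y$.

Part (a) of the next lemma is the constrained left-monotonicity of
\cite[Definition~6.1]{BZZ}, and part (b) adapts the counting argument of
\cite{BJ}. Part (c) recovers the source from a middle point. A related
backward structure of the unconstrained left-curtain coupling appears in
\cite{NWZ}.

\begin{lemma}\label{lem:geometry}
Let $S\subset\Gamma$ be finitely minimal.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.4em]
\item There are no $(x,y^-),(x,y^+),(x',y')\in S$ with $x<x'$ and
$B(x')\leq y^-<y'<y^+$.
\item The set $N_1$ of $x$ for which $S_x$ has at least three points
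strictly above $B(x)$ is countable.
\item The set $N_2$ of $y$ that are middle points of $S_x$ for two
different $x$ is countable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $y'=ty^-+(1-t)y^+$. The measures
\[
 t\delta_{(x,y^-)}+(1-t)\delta_{(x,y^+)}+\delta_{(x',y')},\qquad
 t\delta_{(x',y^-)}+(1-t)\delta_{(x',y^+)}+\delta_{(x,y')}
\]
are competitors. The second is concentrated on $\Gamma$, since
$B(x')\leq y^-$ and $y^+\leq C(x)\leq C(x')$. It is strictly cheaper because
$c(x,\cdot)-c(x',\cdot)$ is strictly convex.

(b) For each $x\in N_1$, choose $y_1,y_2,y_3\in S_x$ and rationals
$r_0,r_1,r_2$ with
\[
 B(x)<r_0<y_1<r_1<y_2<r_2<y_3 .
\]
If $x<x'$ had the same three rationals, then $(x,y_1),(x,y_3),(x',y_2')$
would violate (a).

(c) Let $y\in N_2$ be a middle point of $S_x$ and $S_{x'}$, where $x<x'$.
Choose $u\in S_x$ and rationals $t,r_0,r_1$ with
\[
 x<t<x',\qquad B(x')<r_0<y<r_1<u .
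\]
Suppose that $\tilde y>y$ in $N_2$, with sources $\tilde x<\tilde x'$, has
the same three rationals. Then $x<\tilde x'$ and
$B(\tilde x')<y<\tilde y<u$. So $(x,y),(x,u),(\tilde x',\tilde y)$ violate
(a).
\end{proof}

Parts \ref{it:unique} and \ref{it:graphs} of Theorem~\ref{thm:main} are the
case $C\equiv\infty$ of the following result.

\begin{theorem}[Uniqueness]\label{thm:unique}
Consider the minimization of a strict Spence--Mirrlees cost over the
martingale couplings of $\mu$ and $\nu$ concentrated on $\Gamma$. If $\mu$
is atomless, each optimizer is concentrated on the graphs of $B$ and of two
Borel maps. There is at most one optimizer in each of the following cases:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.4em]
\item $\nu$ is atomless;
\item $B(x)=x-k$, and $\mu$ is atomless with support bounded below.
\end{enumerate}
\end{theorem}

\begin{proof}
By Section~\ref{sec:finite}, every optimizer is concentrated on a finitely
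minimal Borel set. The first assertion follows from
Lemma~\ref{lem:geometry}(b) and the Lusin--Novikov theorem.

\medskip\noindent\emph{1. The difference of two optimizers.}
Let $\pi^0,\pi^1$ be optimal. Their average is optimal, so both are
concentrated on one finitely minimal Borel set $S$. After discarding a
$\mu$-null set of sources, we may assume that $\pi^0_x$ and $\pi^1_x$ have
mean $x$ and are concentrated on $S_x$ for every remaining $x$. Put
$\Delta=\pi^1-\pi^0$. Its second marginal is zero, and each
$\Delta_x=\pi^1_x-\pi^0_x$ has zero mass and zero first moment.

Let $T$ be the Borel set of $x\notin N_1$ for which $S_x$ has three points.
These points are $B(x)<D(x)<U(x)$, where $D,U$ are Borel and $U(x)\geq x$.
For $x\notin N_1\cup T$, the section has at most two points, so
$\Delta_x=0$. For $x\in T$,
\begin{equation}\label{eq:difference}
 \Delta_x=\theta(x)\,(\delta_{D(x)}-\kappa_x),
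\end{equation}
where $\theta(x)=\Delta_x(\{D(x)\})$ and $\kappa_x$ is the law on
$\{B(x),U(x)\}$ with mean $D(x)$.

\medskip\noindent\emph{2. Case \textup{(a)}.}
Let $M$ be the Borel set of pairs $(x,y)$ such that $y$ is a middle point
of $S_x$ and $y\notin N_2$. Put $\sigma=\Delta|_M$. Since $\nu$ is
atomless, $|\Delta|$ charges no horizontal line. Hence $\sigma=\Delta$ on
$N_1\times\R$, and $\sigma=\theta(x)\mu(\dd x)\delta_{D(x)}(\dd y)$ on
$T\times\R$. Denote second marginals by the subscript $2$. The identity
$\Delta_2=0$ becomes
\[
 \sigma_2=\int_T\theta(x)\,\kappa_x\,\mu(\dd x).
\]
The projection $(x,y)\mapsto y$ is injective on $M$, so it is a Borel
isomorphism onto its image. Consequently
\begin{equation}\label{eq:variation}
 |\sigma|_2=|\sigma_2|\leq\int_T|\theta(x)|\,\kappa_x\,\mu(\dd x).
\end{equation}
The left side has mass $|\sigma|(N_1\times\R)+\int_T|\theta|\dd\mu$, and the
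right side has mass $\int_T|\theta|\dd\mu$. Thus $\Delta$ vanishes on
$N_1\times\R$, and \eqref{eq:variation} is an equality:
\[
 \int_T|\theta(x)|\,\delta_{D(x)}\,\mu(\dd x)
 =\int_T|\theta(x)|\,\kappa_x\,\mu(\dd x).
\]
This measure is at most $2\nu$, so it integrates $f(y)=\sqrt{1+y^2}$. But
$\int f\dd\kappa_x>f(D(x))$ for every $x\in T$. Hence $\theta=0$ almost
everywhere, and $\Delta=0$.

\medskip\noindent\emph{3. Case \textup{(b)}.}
Now $\mu(N_1)=0$. Suppose that $T'=\{x\in T:\theta(x)\neq0\}$ has positive
measure, and let $x_0>-\infty$ be its essential infimum. After removing a
null set we have $T'\subset(x_0,\infty)$. The set
$T_0=T'\cap(x_0,x_0+k)$ has positive measure. We claim that, for every
Borel set $T''\subset T'$ with $\mu(T'\setminus T'')=0$,
\begin{equation}\label{eq:cancel}
 x-k\in D(T'')\qquad\text{for $\mu$-almost every }x\in T_0 .
\end{equation}
The set $D(T'')$ is analytic, hence universally measurable. If
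\eqref{eq:cancel} fails, there is a Borel set $A\subset T_0$ of positive
measure on which $\theta$ has constant sign and such that $A-k$ misses
$D(T'')$. The set $A-k$ lies below $x_0$, so it also misses $U(T')$. Then
\eqref{eq:difference} gives the contradiction
\[
 0=\Delta_2(A-k)=-\int_A\theta(x)\,\kappa_x(\{x-k\})\,\mu(\dd x)\neq0 .
\]

Apply \eqref{eq:cancel} with $T''=T'$. For almost every $x'\in T_0$ there
is $x\in T'$ with $x'-k=D(x)$. Since $D(x)>x-k$, we have $x<x'$. Also
$B(x')=D(x)<D(x')$, so Lemma~\ref{lem:geometry}(a) gives
\[
 D(x')\geq U(x)\geq x>x_0 .
\]
For $x'\in T'\setminus T_0$ we have $D(x')>x'-k\geq x_0$ as well. We may
therefore apply \eqref{eq:cancel} with $T''=T'\cap\{D>x_0\}$. It gives
$x-k>x_0$ for almost every $x\in T_0$, contrary to the definition of $T_0$.
\end{proof}

\subsection{Comparisons among \texorpdfstring{$n$}{n} sources and dependence on the cost}

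The examples use the cubic cost, for which there is a simple certificate.

\begin{lemma}\label{lem:certificate}
Let $S\subset\Gamma_B$, and let $I$ be its set of sources. For $x\in I$,
let $\ell_x(y)$ be the sum of $-xy^2$ and an affine function of $y$.
Suppose that
\[
 \ell_x(y)\leq\ell_{x'}(y)\qquad
 \text{whenever }(x,y)\in S,\ x'\in I,\ y\geq B(x').
\]
Then $S$ is finitely minimal for the cost $(y-x)^3$.
\end{lemma}

\begin{proof}
Because
\begin{equation}\label{eq:cubic}
 (y-x)^3=-3xy^2+y^3+2x^3+3x^2(y-x),
\end{equation}
competitors may be compared using the cost $\ell_x(y)$. By hypothesis,
$\psi(y):=\ell_x(y)$ does not depend on the choice of $x$ with
$(x,y)\in S$. For $\alpha$ on $S$ and a competitor $\alpha'$ on $\Gamma_B$,
\[
 \int\ell_x(y)\dd\alpha=\int\psi(y)\dd\alpha
 =\int\psi(y)\dd\alpha'\leq\int\ell_x(y)\dd\alpha'.\qedhere
\]
\end{proof}

The next example extends the two-source phenomenon of
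\cite[Example~4.1]{BZ} to any number of sources.

\begin{example}[An improvement that needs every source]\label{ex:long}
Fix an integer $m\geq2$ and put
\[
 k=5m+\tfrac32,\quad d_i=-3m-i\ \ (1\leq i\leq m),\quad
 u=m+\tfrac12,\quad z=2m+1,\quad v_*=\tfrac{7m+1}2 .
\]
Note that $\sum_{i=1}^m|d_i|=mv_*$. Let $v\in\{v_*-1/m,\,v_*\}$, so that
$v>z$. Let $\mu_0$ be uniform on the sources $1,\dots,m+1,z$. Define a
martingale coupling $P$, with second marginal $\nu_0$, by
\[
 \supp P_i=\{d_i,u\}\ \ (i\leq m),\qquad
 \supp P_{m+1}=\{u,v\},\qquad \supp P_z=\{0,v\}.
\]
The sources $1,\dots,m+1$ may reach every target, while $z$ may reach only
$0,u,v$. Thus $P\in\M_k(\mu_0,\nu_0)$. The floors of the sources are
negative and are not integers, so none is an atom of $\nu_0$.

\medskip\noindent\emph{Certificates.}
Let $J=\{j_1<\dots<j_r\}\subset\{1,\dots,m+1\}$ omit at most one index. Put
$\ell_{j_1}(y)=-j_1y^2$ and
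\begin{align*}
 \ell_{j_{t+1}}(y)&=\ell_{j_t}(y)+(j_{t+1}-j_t)(y-d_{j_t})(u-y),
 \qquad1\leq t<r,\\
 \ell_z(y)&=\ell_{j_r}(y)+(z-j_r)(y-u)(v-y).
\end{align*}
At $u$, all these polynomials agree. At $v$, they decrease along $J$, and
$\ell_z(v)=\ell_{j_r}(v)$. At $d_{j_t}$, they decrease up to the index $j_t$
and do not decrease along the rest of $J$, while $z$ cannot reach that
target. The hypothesis of Lemma~\ref{lem:certificate} therefore holds at
all points of $\supp P$ with source in $J\cup\{z\}$, except possibly at
$(z,0)$. In particular, $\supp P$ becomes finitely minimal when the source
$z$ is deleted.

At $0$ we have $\ell_j(0)\geq0$ for $j\in J$, and
\[
 \ell_z(0)=u\bigl(\Sigma_J-(z-j_r)v\bigr)\leq u(\Sigma_J-mv),\qquad
 \Sigma_J:=\sum_{t<r}(j_{t+1}-j_t)|d_{j_t}| .
\]
If $J$ omits nothing, then $\Sigma_J=mv_*$. Omitting $1$, $m+1$, or another
index lowers this sum by $|d_1|$, $|d_m|$, or $1$, respectively. Hence, for
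both values of $v$, the support of $P$ becomes finitely minimal when any
one source is deleted. For $v=v_*$ the whole support is finitely minimal,
and $P$ is optimal.

\medskip\noindent\emph{A variation of all sources.}
For $y\neq u$ put $e_y=(\delta_y-\delta_u)/(u-y)$. This signed measure has
mass $0$, first moment $-1$, and second moment $-y-u$. With $d_0=0$, define
\[
 \Delta_i=e_{d_{i-1}}-e_{d_i}\ \ (1\leq i\leq m),\qquad
 \Delta_{m+1}=e_{d_m}-e_v,\qquad \Delta_z=e_v-e_0 .
\]
These measures sum to zero, and each has zero mass and first moment. Each
$\Delta_x$ charges only targets that $x$ may reach, and is nonnegative
outside $\supp P_x$. For small $\varepsilon>0$, the laws
$Q_x=P_x+\varepsilon\Delta_x$ thus define $Q\in\M_k(\mu_0,\nu_0)$. By
\eqref{eq:cubic}, the cubic cost of $Q$ minus that of $P$ is a positive
multiple of
\begin{align*}
 -\sum_xx\int y^2\,\Delta_x(\dd y)
 &=-\sum_{i=1}^mi(d_i-d_{i-1})-(m+1)(v-d_m)+zv\\
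 &=\sum_{i=1}^md_i+mv=m(v-v_*).
\end{align*}
For $v=v_*-1/m$, the coupling $P$ is not optimal. For $v=v_*$, both $P$ and
$Q$ are optimal. They give different laws to $Y-X$, because only $Q$
charges the displacement $d_m-(m+1)=-5m-1$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:negative}]
A dilation carries Example~\ref{ex:long} to any given $k>0$.
Part~\ref{it:long} is the case $v=v_*-1/m$ with $m+1\geq n$.

For part~\ref{it:generic}, write $V(h)$ for the value of the cost $h(y-x)$.
The sampling in Section~\ref{sec:finite}, with $S=\Gamma_B$, shows that
finitely supported pairs are dense in $\mathcal A_k$. Adding the same
independent variable to $X$ and $Y$ preserves the martingale property and
the constraint. Hence every nonempty open subset of $\mathcal A_k$ contains
an atomless, compactly supported pair $(\mu_1,\nu_1)$.

Take $(\mu_0,\nu_0)$ from the dilated example with $v=v_*$. Translate it so
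that some $t$ lies strictly to the right of $\supp\nu_1$ and strictly to
the left of $\supp\nu_0$. For small $\eta>0$, the pair
\[
 (\mu,\nu)=(1-\eta)(\mu_1,\nu_1)+\eta(\mu_0,\nu_0)
\]
lies in the same open set. The function $(t-\cdot)_+$ has the same integral
under $\mu$ and $\nu$. So no martingale coupling moves mass across $t$, and
the problem splits into its two parts. The cubic cost therefore has two
optimizers $P',Q'$ with different displacement laws.

Choose $g\in C_c^\infty(\R)$ with $|g'''|\leq1$ and
$\int g(y-x)\dd P'<\int g(y-x)\dd Q'$. Using $P'$ for $z^3+g$ and $Q'$ for
$z^3-g$, we obtain
\begin{equation}\label{eq:gap}
 V(z^3+g)+V(z^3-g)<2V(z^3).
\end{equation}
For $\mu$-almost every $x$, the point $x-k$ is not an atom of $\nu$. By
Theorem~\ref{thm:main}\ref{it:stable}, inequality \eqref{eq:gap} holds on a
neighborhood of $(\mu,\nu)$ in $\mathcal A_k$. A common optimizer would
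make its two sides equal, so no pair in that neighborhood has one.
\end{proof}

Adding small Gaussian noise shows that the pairs without a common optimizer
include pairs with smooth, strictly positive densities. For these, each
$h\in\mathcal H$ has a unique optimizer, and that optimizer varies with $h$.

\section{Examples}\label{sec:examples}

All examples use the cost $(y-x)^3$. Example~\ref{ex:long} with $v=v_*$
already shows that uniqueness can fail when both marginals have atoms.

\subsection{Three graphs are needed}

Let $\mu=\Unif[-1,1]$, $\nu=\Unif[-4,4]$, and $k=3$. Put $D(x)=-1-x$,
$U(x)=2x+2$, and
\[
 \pi_x=\tfrac14\delta_{x-3}+\tfrac14\delta_{D(x)}+\tfrac12\delta_{U(x)} .
\]
This law has mean $x$. The three branches give density $1/8$ on $[-4,-2]$,
$[-2,0]$, and $[0,4]$, so $\pi\in\M_3(\mu,\nu)$. Define
\[
 \ell_x(y)=y^2+\int_{-1}^x(y-D(s))(U(s)-y)\dd s .
\]
If $y=D(x)$ or $y=U(x)$, the integrand is nonpositive for $s\leq x$ and
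nonnegative for $s\geq x$. If $y=x-3$, it is nonpositive for all
$s\in[-1,1]$, and only sources $x'\leq x$ may reach $y$. By
Lemma~\ref{lem:certificate} and Theorem~\ref{thm:main}, $\pi$ is the unique
optimizer. Its conditional law has three atoms for every $x\in(-1,1)$.

\subsection{A ceiling that is not monotone}

Theorem~\ref{thm:unique} fails for general Borel ceilings, even when both
marginals are absolutely continuous. For $s\in[100,100.01]$ and
$i,j\in\{0,1,2,3\}$, put
\begin{gather*}
 a=-s-i,\qquad u=2s+j,\qquad d=-\tfrac12(a+u)=\tfrac12(i-j-s),\\
 H_{ij}(s):=3d^2-au
 =\tfrac{11}4s^2+\tfrac12(i+5j)s+\tfrac34(i-j)^2+ij .
\end{gather*}
The sixteen numbers $H_{ij}(100)$ differ pairwise by at least $41$, and
$0<H_{ij}'<560$. The map $(s,i,j)\mapsto x=-H_{ij}(s)/1000$ is therefore
injective, with values in $(-29,-27)$. Set $B(x)=a$ and $C(x)=u$ on its
range, and $B(x)=C(x)=x$ elsewhere. We have
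\[
 (y-a)(u-y)(y-d)^2=-y^4-1000\,xy^2+(\text{an affine function of }y),
\]
with bounded coefficients. The left side is nonnegative on $[a,u]$ and
vanishes at $a,d,u$. By \eqref{eq:cubic}, every martingale coupling
concentrated on these three graphs is optimal for its own marginals.

Choose $(s,i,j)$ uniformly. Let $\pi_x$ be the law on $\{a,d,u\}$ with mean
$x$ and weight $1/2$ at $d$. Its three weights exceed $1/10$, and both
marginals are absolutely continuous. For fixed $s$, the sixteen measures
\[
 \beta_{ij}=\delta_d-\frac{u-d}{u-a}\delta_a-\frac{d-a}{u-a}\delta_u
\]
are carried by $4+7+4=15$ points. Hence there are Borel coefficients
$\theta_{ij}(s)$ with $\max_{i,j}|\theta_{ij}(s)|=1/10$ and
$\sum_{i,j}\theta_{ij}(s)\beta_{ij}=0$. The laws
$\pi_x+\theta_{ij}(s)\beta_{ij}$ define a second optimizer with the same
marginals.

\subsection{A common atom}

The condition on atoms in Theorem~\ref{thm:main}\ref{it:stable} cannot be
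omitted. Let
\[
 \mu=\tfrac12(\delta_{-1}+\delta_0),\qquad
 \nu=\tfrac14\delta_{-2}+\tfrac12\delta_{-1}+\tfrac14\delta_2 .
\]
For $1\leq k<2$, the only feasible coupling has
$\pi_0=\frac23\delta_{-1}+\frac13\delta_2$ and
$\pi_{-1}=\frac12\delta_{-2}+\frac13\delta_{-1}+\frac16\delta_2$. Its cost
is $3$. At $k=2$, the coupling with $\pi_{-1}=\delta_{-1}$ and
$\pi_0=\frac12(\delta_{-2}+\delta_2)$ becomes feasible and has cost $0$.

\section{Conclusion}\label{sec:conclusion}

Table~\ref{tab:summary} compares the constrained problem with the
unconstrained one. A floor preserves uniqueness, stability, and the
characterization of optimizers by their finite parts, under the stated
conditions on atoms. It adds a third graph, and it makes the optimizer
depend on the cost.

\begin{table}[ht]
\centering
\caption{Strict Spence--Mirrlees costs and atomless marginals.}
\label{tab:summary}
\renewcommand{\arraystretch}{1.15}
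\begin{tabular}{@{}lll@{}}
\toprule
 & No constraint & $Y\geq B(X)$\\
\midrule
Feasibility & Convex order & Convex order and \eqref{eq:puts}\\
Test for optimality & Two sources & All finite sets of sources\\
Optimizer & Unique and stable & Unique and stable\\
Concentrated on & Two graphs & The floor and two graphs\\
Common optimizer & Always & Nowhere dense for $B(x)=x-k$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Remaining questions]
We do not assert that the dual problem is attained. With a ceiling, we
prove only Theorem~\ref{thm:unique}. For $B(x)=x-k$ and atomless $\mu$,
uniqueness is left open when $\nu$ has atoms and the support of $\mu$ is
unbounded below. It also remains to describe the exceptional marginals
which, like those of \cite{BZ}, admit a common optimizer.
\end{remark}

\end{document}
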